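# The Information Bottleneck Loss of a Normalizing Flow Is Exact: A Short Consistency Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ardizzone, Mackowiak, Rother and Köthe (2020) train invertible neural networks with the Information Bottleneck by adding Gaussian noise to the input. Their main theorem says that the empirical loss and its gradient consistently estimate the compression term and its gradient, for many samples and small noise. The proof uses three asymptotic expansions and a uniform law of large numbers. We ask whether these tools are needed, and find that they are not. Firstly, one change of variables shows that the population loss equals the compression term plus a known constant, at every noise level. Secondly, the remaining error is that of a sample mean, so Chebyshev's inequality finishes the proof. This gives the full theorem with a rate, and without requiring small noise.

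## 1 Introduction

The Information Bottleneck (IB) of Tishby et al. (2000) looks for a representation $Z$ of an input $X$ that predicts a label $Y$ while keeping little else. It does so by minimizing

$$I(X,Z)-\beta\, I(Y,Z).$$

If $X$ is continuous and $Z$ is computed by an invertible neural network (INN) $g_\theta$, the first term is infinite. Ardizzone et al. (2020), cited below as AMRK, therefore use $Z_{\mathcal E}=g_\theta(X+\mathcal E)$, with Gaussian noise $\mathcal E$ of amplitude $\sigma$. They replace $I(X,Z_{\mathcal E})$ by a model-based upper bound $CI(X,Z_{\mathcal E})$, and estimate it by the empirical negative log-likelihood $\mathcal L_X^{(N)}$ of the noisy data. Their main theorem (Proposition 3) justifies this estimator, for values and gradients and uniformly in $\theta$, as $N\to\infty$ and $\sigma\to0$.

Most of their proof controls the error made by linearizing $g_\theta$. We avoid linearization by writing down the exact conditional density of $Z_{\mathcal E}$.

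Our contribution has two parts. Firstly, we show that the approximation error is identically zero. Secondly, we deduce the theorem from a variance bound. We also make explicit a bound on parameter gradients that the original proof uses without listing it among the assumptions. We weaken that bound and show that it cannot be dropped. No result of AMRK is used.

## 2 Related Work

**Information Bottleneck with INNs:** The only earlier proof of the theorem known to us is in Appendix A.3 of AMRK. Mackowiak et al. (2020) apply the loss to ImageNet and refer to AMRK for its derivation. We have not examined the proofs in Ardizzone's dissertation. The closest precursor of our argument is in AMRK itself: their proof of $I\le CI$ (their Proposition 2) passes to input space, where the noise density is known. We use that same idea to evaluate $CI$.

**Variational Bounds and Dequantization:** The quantity $CI(X,Z_{\mathcal E})$ is the variational upper bound of Barber and Agakov (2003), also called the rate (Poole et al., 2019, Sec. 2.1). The cancellation of Jacobians in a density ratio is standard. The expression it produces here, log noise density minus log model density, has the same form as the dequantization objective of Ho et al. (2019).

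**Uniform Convergence:** AMRK cite the uniform law of large numbers of Newey and McFadden (1994, Lemma 2.4). The theorem as stated does not need it. For a stronger version with the supremum inside the probability, we write out the classical finite-cover argument behind such laws (cf. Jennrich, 1969).

## 3 Method

We keep the notation of AMRK. Assumptions 1 and 2 and all proofs are in the appendix.

Let $X$ take values in $\mathbb R^d$, let $S\sim\mathcal N(0,\mathbb I)$ be independent of $X$, and put $\mathcal E=\sigma S$, with density $\varphi_\sigma$. The INN $g_\theta$, $\theta\in\Theta$, is a bijection of $\mathbb R^d$ with Jacobian $J_\theta$. The latent model is the finite mixture

$$q(z)=\sum_y p(y)\,\mathcal N(z;\mu_y,\mathbb I),$$

whose means are either fixed or among the coordinates of $\theta$. The noise law is known, so the conditional $q(z\mid x)$ is the density of $g_\theta(x+\mathcal E)$. As in Sec. 3.1 of AMRK, the *mutual cross-information* is

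$$CI(X,Z_{\mathcal E})=\mathbb E\left[\log\frac{q(Z_{\mathcal E}\mid X)}{q(Z_{\mathcal E})}\right].$$

The loss at a point $u\in\mathbb R^d$ is

$$\ell_\theta(u)=-\log q\big(g_\theta(u)\big)-\log|\det J_\theta(u)|.$$

With independent copies $(X_i,S_i)$ of $(X,S)$, the population and empirical losses are

$$\mathcal L_X=\mathbb E\,\ell_\theta(X+\sigma S),\qquad \mathcal L_X^{(N)}=\frac1N\sum_{i=1}^N\ell_\theta(X_i+\sigma S_i).$$

### 3.1 Exact Formulation of the CI(X,Z)-Term

At $z=g_\theta(x+\varepsilon)$, the change-of-variables formula gives $q(z\mid x)=\varphi_\sigma(\varepsilon)/|\det J_\theta(x+\varepsilon)|$. Hence

$$\log\frac{q(z\mid x)}{q(z)}=\log\varphi_\sigma(\varepsilon)+\ell_\theta(x+\varepsilon).\tag{1}$$

The first term on the right does not involve the network, and its mean is minus the entropy of the noise. Averaging Eq. 1 therefore gives the following.

**Proposition 1.** *Under Assumptions 1 and 2(a), for every $\theta\in\Theta$ and every $\sigma>0$,*

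$$CI(X,Z_{\mathcal E})+d\log\sqrt{2\pi e\sigma^2}=\mathcal L_X.$$

### 3.2 Consistency of the Empirical Loss

The theorem concerns the error

$$\Delta=CI(X,Z_{\mathcal E})+d\log\sqrt{2\pi e\sigma^2}-\mathcal L_X^{(N)}$$

and its gradient $\partial_\theta\Delta=\partial_\theta CI(X,Z_{\mathcal E})-\partial_\theta\mathcal L_X^{(N)}$. By Proposition 1, each is the difference between an expectation and a sample mean. This leads to the main result.

**Proposition 2** (Proposition 3 of AMRK, with a rate). *Under Assumptions 1 and 2, for every $\sigma_0>0$ there is a $V<\infty$ such that, for all $\theta\in\Theta$, $0<\sigma\le\sigma_0$, $N\ge1$ and $\epsilon,\eta>0$,*

$$\Pr\big(|\Delta|>\epsilon\big)\le\frac{V}{N\epsilon^2}\qquad\text{and}\qquad\Pr\big(\|\partial_\theta\Delta\|>\eta\big)\le\frac{V}{N\eta^2}.$$

*In particular, given $\delta>0$, take any integer $N_0>V/(\delta\min(\epsilon,\eta)^2)$. Then both probabilities are less than $\delta$ for all $N\ge N_0$, uniformly in $\theta$ and $\sigma$.*

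One may also read "uniformly in $\theta$" as asking that a single sample work for all parameters at once. The same variance bound covers this reading.

**Proposition 3.** *Under Assumptions 1 and 2(a), for every $\sigma_0>0$,*

$$\sup_{\theta\in\Theta,\ 0<\sigma\le\sigma_0}|\Delta|\longrightarrow0\quad\text{in probability as }N\to\infty.$$

*If Assumption 2(b) also holds and $\partial_\theta g_\theta(u)$, $\partial_\theta J_\theta(u)$ are continuous in $(\theta,u)$, the same is true of $\|\partial_\theta\Delta\|$.*

The original proof also needs continuous gradients, in order to apply its uniform law to them.

### 3.3 The Exact Argument and its Advantages

| Step | AMRK | This paper |
|---|---|---|
| Compare $CI$ with $\mathcal L_X$ | Taylor expansion of $g_\theta$, von Mises expansion of the cross-entropy, expansion of the log-determinant | Eq. 1 |
| Gradient of the remainder | Uniform convergence and Arzelà–Ascoli | There is no remainder |
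| Sampling error | Uniform law of large numbers | Chebyshev's inequality |
| Noise level | Sufficiently small $\sigma_0$ | Any $\sigma_0$ |

Two delicate points disappear as well. A uniformly small remainder need not have a small gradient, but a zero remainder does. Also, the theorem requires one $N_0$ for all $\sigma<\sigma_0$. A law of large numbers at fixed $\sigma$ does not by itself provide this, whereas $V$ does not depend on $\sigma$.

## 4 Conclusions

Up to the entropy of the noise, the loss $\mathcal L_X^{(N)}$ is an unbiased estimator of the mutual cross-information at every noise level, and its gradient is unbiased too. The consistency theorem of AMRK then follows from Chebyshev's inequality. Small noise remains useful for keeping the perturbed data close to the original data, but it plays no part in the correctness of the loss.

## References

- Ardizzone, L. *Conditional Invertible Generative Models for Supervised Problems.* Dissertation, Heidelberg University.
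- Ardizzone, L., Mackowiak, R., Rother, C., and Köthe, U. Training normalizing flows with the information bottleneck for competitive generative classification. *NeurIPS*, 2020. arXiv:2001.06448.
- Barber, D. and Agakov, F. The IM algorithm: a variational approach to information maximization. *NeurIPS*, 2003.
- Behrmann, J., Vicol, P., Wang, K.-C., Grosse, R., and Jacobsen, J.-H. Understanding and mitigating exploding inverses in invertible neural networks. arXiv:2006.09347, 2020.
- Ho, J., Chen, X., Srinivas, A., Duan, Y., and Abbeel, P. Flow++: Improving flow-based generative models with variational dequantization and architecture design. *ICML*, 2019. arXiv:1902.00275.
- Jennrich, R. I. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, 40:633–643, 1969.
- Mackowiak, R., Ardizzone, L., Köthe, U., and Rother, C. Generative classifiers as a basis for trustworthy image classification. arXiv:2007.15036, 2020.
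- Newey, W. K. and McFadden, D. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, vol. 4, 1994.
- Poole, B., Ozair, S., van den Oord, A., Alemi, A. A., and Tucker, G. On variational bounds of mutual information. *ICML*, 2019. arXiv:1905.06922.
- Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. arXiv:physics/0004057, 2000.

# – Appendix –

## A Proofs and Derivations

### A.1 Assumptions

Call a scalar, vector or matrix function $f_\theta(u)$ *moderate* if $\|f_\theta(u)\|\le Ce^{C\|u\|}$ for a constant $C$ independent of $\theta$ and $u\in\mathbb R^d$. Bounded functions are moderate, and so are sums and products of moderate functions.

**Assumption 1.** *There is an $R<\infty$ with $\|X\|\le R$.*

**Assumption 2.** *The set $\Theta\subset\mathbb R^n$ is compact.*

*(a) The functions $g_\theta(u)$ and $J_\theta(u)$ are continuous in $(\theta,u)$, the determinant of $J_\theta$ never vanishes, and $g_\theta$, $J_\theta$ and $1/\det J_\theta$ are moderate.*

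*(b) The functions $g_\theta$ and $J_\theta$ are differentiable in $\theta$, with moderate derivatives.*

To give derivatives a meaning at boundary points, gradient statements take these conditions on a bounded open neighbourhood of $\Theta$.

**Relation to the original assumptions.** Assumptions 1 and 2(a) follow from those of AMRK. They assume a compact data domain, a uniformly bounded Jacobian and a determinant bounded away from zero. The last two bounds concern all of $\mathbb R^d$, where $X+\mathcal E$ takes its values. Their bound on $g_\theta$ itself can only concern the data domain, since a bijection of $\mathbb R^d$ is unbounded. Together with the Jacobian bound, it gives at most linear growth of $g_\theta$. We need neither their universality assumption nor a density for $X$.

AMRK also assume differentiability in $\theta$. They list no bound on the derivatives, but the proof of their Lemma 1 takes the loss gradient to be bounded. We use the growth bound in (b) only to show that $\partial_\theta\ell_\theta$ is moderate, so our proof applies unchanged under their bound. Section A.4 shows that the gradient statement is false if no bound is imposed.

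Allowing growth is useful, because affine coupling blocks generally have only local Lipschitz bounds (Behrmann et al., 2020).

### A.2 Loss Function $\mathcal L_X$

The proof needs one estimate.

**Lemma 1.** *For every $\sigma_0>0$ there is a function $M$ of $S$ with $V:=\mathbb E M^2<\infty$ such that, for all $\theta$ and $0\le\sigma\le\sigma_0$,*

$$|\ell_\theta(X+\sigma S)|\le M\qquad\text{and}\qquad\|\partial_\theta\ell_\theta(X+\sigma S)\|\le M.$$

*The first bound does not use Assumption 2(b).*

*Proof.* Put $a_y=\frac12\|g_\theta-\mu_y\|^2$ and $D=\det J_\theta$, so that

$$\ell_\theta=\tfrac d2\log2\pi-\log\sum_yp(y)e^{-a_y}-\log|D|.$$

The term $-\log\sum_y p(y)e^{-a_y}$ lies between $0$ and $\max_y a_y$, and its gradient is a convex combination of the $\partial_\theta a_y$. Therefore

$$|\ell_\theta|\le\tfrac d2\log2\pi+\sum_ya_y+|D|+\frac1{|D|},\qquad\|\partial_\theta\ell_\theta\|\le\sum_y\|\partial_\theta a_y\|+\frac{\|\partial_\theta D\|}{|D|}.$$

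Now $a_y$, $D$ and their derivatives are polynomials in moderate functions, and $1/D$ is moderate. So both right-hand sides are at most $Ce^{C\|u\|}$ for some $C$. Take $M=Ce^{C(R+\sigma_0\|S\|)}$, which is square integrable because $S$ is Gaussian. ∎

**Proposition 1 – Proof.** The map $g_\theta$ is a $C^1$ bijection with invertible Jacobian. So the change-of-variables formula applies, and Eq. 1 holds. Evaluate it at $(X,\mathcal E)$ and take expectations. The left side gives $CI(X,Z_{\mathcal E})$. The last term is integrable by Lemma 1 and gives $\mathcal L_X$. Finally,

$$\mathbb E\log\varphi_\sigma(\mathcal E)=-\tfrac d2\log(2\pi\sigma^2)-\tfrac12\mathbb E\|S\|^2=-d\log\sqrt{2\pi e\sigma^2}.\qquad∎$$

**Proposition 2 – Proof.** By Proposition 1, $\Delta=\mathcal L_X-\mathcal L_X^{(N)}$. By Lemma 1 and the mean value theorem, the local difference quotients of $\theta\mapsto\ell_\theta(X+\sigma S)$ are bounded by $M$. Dominated convergence then shows that $\mathcal L_X$ is differentiable, with $\partial_\theta\mathcal L_X=\mathbb E\,\partial_\theta\ell_\theta(X+\sigma S)$.

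Thus $\Delta$ and $\partial_\theta\Delta$ both have the form $\mathbb EF-\frac1N\sum_iF^{(i)}$. Here the $F^{(i)}$ are independent copies of $F=\ell_\theta(X+\sigma S)$ or $F=\partial_\theta\ell_\theta(X+\sigma S)$, respectively. Independence and $\|F\|\le M$ give

$$\mathbb E\,\Big\|\mathbb EF-\frac1N\sum_{i=1}^NF^{(i)}\Big\|^2=\frac{\mathbb E\|F\|^2-\|\mathbb EF\|^2}{N}\le\frac VN.\tag{2}$$

Chebyshev's inequality yields both claims. ∎

This completes the proof of the main theorem. The remaining two sections are supplements.

### A.3 One Sample for All Parameters

**Proposition 3 – Proof.** Let $t=(\theta,\sigma)$ range over the compact set $T=\Theta\times[0,\sigma_0]$. Let $F_t$ be either choice of $F$ above, and put $G_t=\mathbb EF_t-\frac1N\sum_iF_t^{(i)}$. For $\sigma>0$, this is $\Delta$ or $\partial_\theta\Delta$.

By hypothesis $F_t$ is continuous in $t$, and by dominated convergence so is $G_t$. The suprema below can therefore be taken over countable dense sets and are measurable. Define

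$$\omega_r=\sup_{\|t-t'\|\le r}\|F_t-F_{t'}\|\le2M.$$

Uniform continuity gives $\omega_r\to0$ as $r\to0$, and hence $\mathbb E\omega_r\to0$ by dominated convergence. Cover $T$ by balls of radius $r$ with centres $t_1,\dots,t_m\in T$. Comparing each $t$ with a nearest centre gives

$$\sup_t\|G_t\|\le\sum_{j=1}^m\|G_{t_j}\|+\mathbb E\omega_r+\frac1N\sum_{i=1}^N\omega_r^{(i)}.$$

By Eq. 2, the expectation of the right side is at most $m\sqrt{V/N}+2\,\mathbb E\omega_r$. Letting $N\to\infty$ and then $r\to0$ shows that $\mathbb E\sup_t\|G_t\|\to0$. Markov's inequality concludes the proof. ∎

### A.4 Necessity of a Gradient Bound

Take $d=1$, a single class with mean $0$, $X$ uniform on $[0,1]$, and $\Theta=[-1,1]$. Define the smooth family

$$g_\theta(u)=u+\tfrac1{10}\,b(u)\tanh\big(\theta e^{u^4}\big),\qquad b(u)=\frac u{1+u^4}.$$

With $s=\theta e^{u^4}$, its Jacobian is

$$J_\theta(u)=1+\tfrac1{10}\Big(b'(u)\tanh s+4u^3b(u)\,\frac{s}{\cosh^2s}\Big).$$

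We have $|b'|\le1$, $|4u^3b|\le4$ and $|s|\le\cosh^2s$, so $\frac12\le J_\theta\le\frac32$. Each $g_\theta$ is thus a bijection of $\mathbb R$. The family meets the smoothness and boundedness conditions listed by AMRK, read as in Section A.1. However,

$$\partial_\theta\ell_\theta(u)\big|_{\theta=0}=\tfrac1{10}\,e^{u^4}\big(u\,b(u)-b'(u)-4u^3b(u)\big),$$

and the bracket tends to $-4$ as $|u|\to\infty$. This function is bounded above. Its expectation at $X+\sigma S$ is $-\infty$ for every $\sigma>0$, because the density of $X+\sigma S$ is at least $\varphi_\sigma(|u|+1)$.

By the strong law of large numbers, $\partial_\theta\mathcal L_X^{(N)}\big|_{\theta=0}\to-\infty$ almost surely. The empirical gradient therefore approximates no finite number, at any noise level. Enlarging the family to a universal one does not help, since the theorem is a claim about every parameter. Some control of the parameter gradient, such as Assumption 2(b), is needed in any proof.
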